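# The Optimal Workload of Rare Event Simulation for Steady-State Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many transitions of a Markov chain must be simulated in order to establish a small steady-state probability $\gamma$ to a given relative accuracy. The answer is governed by the smallest uniform Kullback–Leibler perturbation of the transition kernel that lowers $\gamma$ by that amount. We give a splitting algorithm that attains this workload, including the leading constant, and show that no black-box method does better. For recurrency cycles the result holds for every chain. For geometrically ergodic chains it also holds without a recurrency set or stationary samples. We deduce a necessary and sufficient condition for logarithmic efficiency, a universal lower bound of order $\log^2\gamma$, and the exact workload exponent for discretized Ornstein–Uhlenbeck processes.

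## 1 Introduction

The long-run behavior of a stable Markov chain is described by its stationary distribution $\mu$. In applications $\mu$ is usually unknown, while transitions of the chain can be simulated. When a set $B$ is rare, plain simulation needs at least of order $1/\gamma$ transitions to estimate $\gamma:=\mu(B)$. This paper asks how far that number can be reduced.

Our starting point is the Recurrent Multilevel Splitting (RMS) method of Bisewski, Crommelin and Mandjes (2019), cited below as BCM. They cut the path at its entrances into a set $A$ and write $\gamma=\alpha_AT_B$. Here $\alpha_A$ is the entrance frequency, which is not small, and $T_B$ is the mean time spent in $B$ per cycle, which is estimated by splitting. Their Theorem 3 states that RMS is logarithmically efficient. It assumes that

- the probability of reaching the next threshold does not depend on the entrance state (their Assumption I);
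- the time spent in $B$ does not depend on the entrance state (their Assumption II) and satisfies moment conditions;
- every stage has unit cost, and cycle origins can be sampled from their stationary law.

Other analyses relax these conditions in various ways. Dean and Dupuis (2009, 2011) prove logarithmic efficiency under a large deviations scaling, given a suitable subsolution. Blanchet, Leder and Shi (2011) obtain polynomial bounds for Jackson networks. For general geometrically ergodic chains, Webber, Aristoff and Simpson (2020) find the smallest asymptotic variance among weighted ensemble schemes. Golowich et al. (2026) give non-asymptotic sufficient conditions for sequential Monte Carlo in terms of one-step ratios of the value function.

Matching upper and lower bounds at fixed accuracy are known for a single importance sampling step (Chatterjee and Diaconis, 2018; Block and Shetty, 2026). Tests that are optimal as the error probability vanishes are known for finite chains, with a prescribed sampling allocation (Ariu et al., 2025) or along one trajectory (Sethi et al., 2026).

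We remove the assumptions listed above and replace logarithmic efficiency by optimality among all black-box algorithms.

1. Theorem 1 gives the optimal workload for $T_B$, for every chain and every choice of $A$ and $B$.
2. Theorem 2 gives the optimal workload for $\gamma$ itself, for a geometrically ergodic chain started at a fixed point. It is never of smaller order than $\log^2\gamma$.
3. Theorem 3 gives a necessary and sufficient condition for logarithmic efficiency.

The condition fails for the Ornstein–Uhlenbeck recursions simulated in BCM. There the optimal workload is $\gamma^{-\kappa+o(1)}$ with an explicit $\kappa>0$. In dimension one this is smaller, by a power of $\gamma$, than the workload predicted by the optimal weighted ensemble variance.

Like the ideal importance function of BCM, our optimal parameters depend on the chain, and we do not count the cost of finding them. The lower bounds hold even for algorithms that are tuned with full knowledge of the chain. To attain logarithmic efficiency, an importance function that is correct up to a subpolynomial factor is enough (Proposition 3).

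Several ingredients are borrowed. The algorithm is a relative of the method of Rosenbluth and Rosenbluth (1955) and uses the merging rule of Huber and Kim (1996). Its parameters solve a robust Bellman equation (Iyengar, 2005; Nilim and El Ghaoui, 2005), whose one-step duality is that of Honda and Takemura (2010). Testing by products of nonnegative factors, and the inverse moment bound for the best factor, are known from testing by betting (Waudby-Smith and Ramdas, 2024; Larsson, Ramdas and Ruf, 2025). The new step is a forward simulation whose weight is the likelihood ratio against a least favorable kernel and is also a valid estimator under every other kernel.

Section 2 fixes the setting. Section 3 presents the algorithm and the main theorems. Section 4 treats the choice of parameters and logarithmic efficiency, Section 5 contains examples, and Section 6 is a summary. The longer proofs are in Appendices A–C.

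## 2 Preliminaries

State spaces are standard Borel and all functions are measurable. The kernel of the chain is $P$, and expectations without a kernel as subscript refer to it. For a function $\ell(x,y)$ we write $P\ell(x):=\int\ell(x,y)P(x,dy)$, and $\ell\cdot P$ denotes the kernel $\ell(x,y)P(x,dy)$.

### 2.1 Cycles and Stationary Chains

*The cycle problem.* The state space contains a root $o$ and an absorbing state $\partial$, and carries a finite reward $f\ge0$ with $f(\partial)=0$. Every kernel $Q$ for which $\partial$ is absorbing is called *admissible*. Put
$$T_Q:=\sum_{n\ge1}Q^nf(o),\qquad T:=T_P .$$
We assume only that $0<T<\infty$.

Recurrency cycles are a special case. Let $P(o,\cdot)$ be the law of the cycle origin, redirect every transition from $A^c$ into $A$ to $\partial$, and take $f=1_B$. Then $T=T_B$.

*The steady-state problem.* Here $P$ is the kernel of the original chain and $x_0$ is a fixed starting point. We assume that for some finite $U\ge1$, $C<\infty$ and $\rho_0<1$,
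$$\|P^k(x,\cdot)-\mu\|_U\le CU(x)\rho_0^k\quad\text{for all }x,k,\qquad PU^2\le CU^2, \tag{G}$$
where $\|\nu\|_U:=\int U\,d|\nu|$. An irreducible aperiodic chain with a finite geometric drift function satisfies (G), with $U$ the square root of that function (Meyn and Tweedie, 2009, Chapters 15–16).

A kernel $Q$ is now called *admissible* if it has an invariant law $\mu_Q$ with
$$\sup_S|Q^k(x,S)-\mu_Q(S)|\le C_0U(x)\rho^k\quad\text{for all }x,k. \tag{2.1}$$
We put $\gamma_Q:=\mu_Q(B)$. The constants $C_0$ and $\rho\in(0,1)$ are fixed once, large enough for the following standard perturbation result (cf. Kartashov, 1996).

**Lemma 1.** *Under (G) there are $C_0$, $\rho<1$ and $c_0>0$ such that every Markov kernel $\ell\cdot P$ with $\sup_xP(\ell-1)^2(x)\le c_0$ is admissible.*

In this problem we always write $m:=\lceil2\log\gamma/\log\rho\rceil$. Thus $m$ is of order $\log(1/\gamma)$, and the right side of (2.1) is at most $C_0U(x)\gamma^2$ for $k\ge m$.

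### 2.2 Workload

A *black-box algorithm* is a randomized procedure that adaptively chooses states and, for each, calls a simulator to obtain a next state. It may choose any states, and its design may depend on $P$ in any way. It learns which kernel the simulator actually uses only through its calls. Its *workload* is the expected number of calls under $P$.

Let $\theta$ stand for $T$ or $\gamma$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12)$.

**Definition 1.** $W_\theta(\varepsilon,\delta)$ is the infimum of the workloads of algorithms that accept with probability at least $1-\delta$ under $P$, and with probability at most $\delta$ under every admissible $Q$ with $\theta_Q\le e^{-\varepsilon}\theta$.

This quantity bounds the cost of estimation from below. Suppose that an estimator exceeds $e^{-\varepsilon/2}\theta$ with probability at least $1-\delta$ under $P$, and exceeds $e^{\varepsilon/2}\theta_Q$ with probability at most $\delta$ under each admissible $Q$. Comparing it with $e^{-\varepsilon/2}\theta$ gives an algorithm as in Definition 1.

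The requirement under other kernels is one-sided for a reason: an added jump into $B$ of probability $\gamma$ goes unnoticed for about $1/\gamma$ calls. Under $P$ our estimators will be accurate on both sides, as measured by $\mathrm{RE}^2(\hat\theta):=\mathbb E(\hat\theta/\theta-1)^2$. We call $\hat T\ge0$ *conservative* if $\mathbb E_Q\hat T\le T_Q$ for all admissible $Q$. The usual unbiased splitting estimators are conservative.

The quantity that governs the workload is
$$D_\theta(\varepsilon):=\inf\{\Delta(Q):Q\text{ admissible},\ \theta_Q\le e^{-\varepsilon}\theta\},\qquad \Delta(Q):=\sup_x\mathrm{KL}\big(P(x,\cdot)\,\|\,Q(x,\cdot)\big).$$
Put $\mathrm{kl}_\delta:=(1-2\delta)\log\frac{1-\delta}{\delta}$, so that $\mathrm{kl}_\delta\sim\log(1/\delta)$ as $\delta\to0$. The next lemma is the usual change of measure argument (see Kaufmann, Cappé and Garivier, 2016).

**Lemma 2.** *If an algorithm has workload $W$, the divergence of its output law under $P$ from its output law under $Q$ is at most $W\Delta(Q)$. Hence $W_\theta(\varepsilon,\delta)\ge\mathrm{kl}_\delta/D_\theta(\varepsilon)$.*

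Lemmas 1 and 2 are proved in Appendix A.

## 3 Split-and-Merge Algorithm

The algorithm has two finite nonnegative functions as parameters, an *importance function* $V$ and a *reserve* $a$. It also has a discount factor $\beta\in(0,1]$, which equals $1$ in the cycle problem. Write
$$g:=f+\beta V,\qquad v_Q:=\sum_{n\ge1}\beta^{n-1}Q^nf=Q(f+\beta v_Q).$$
In each step a particle is split in two. One part stays behind, the other makes a transition, and the two are merged again.

**Algorithm 1** (one run from a state $x$ with $V(x)>0$).

1. Put $Z:=V(x)$.
2. Call the simulator at $x$ to obtain $y$. Multiply $Z$ by $\dfrac{a(x)+g(y)}{a(x)+V(x)}$. If $Z=0$, return $0$.
3. With probabilities proportional to $a(x)$, $\beta V(y)$ and $f(y)$, respectively, keep $x$, replace $x$ by $y$, or stop and return $Z$. In the first two cases go to Step 2.

We denote the output by $\hat Z$ and the number of calls by $N$. A run that never stops has $\hat Z:=0$.

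**Proposition 1.** *For all parameters and every kernel $Q$, a run from $x$ satisfies $\mathbb E_Q\hat Z\le v_Q(x)$.*

*Proof.* We may assume $v_Q(x)<\infty$. Let $x_k$ and $Z_k$ be the state and weight after $k$ calls. Put $M_k:=Z_kv_Q(x_k)/V(x_k)$ while the run continues, and $M_k:=Z_k:=\hat Z$ afterwards. If the run continues at $x_k=z$, the conditional mean of $M_{k+1}$ is
$$\frac{Z_k}{a(z)+V(z)}\Big(a(z)\frac{v_Q(z)}{V(z)}+Q\big(f+\beta v_Q1_{\{V>0\}}\big)(z)\Big)\le Z_k\frac{v_Q(z)}{V(z)}.$$
So $(M_k)$ is a nonnegative supermartingale with $M_0=v_Q(x)$, and Fatou's lemma applies. ∎

Independent runs are combined multiplicatively. To estimate, we take the geometric mean of their outputs. To test, we accept as soon as $\prod_i(\hat Z_i/t)>1/\delta$, for a suitable level $t$.

### 3.1 Estimation of $T_B$

**Theorem 1.** *In every cycle problem $0<D_T(\varepsilon)\le\varepsilon$. For $0<\varepsilon'\le\varepsilon\le1$ and $\delta\in(0,\frac12)$,*
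$$\frac{\mathrm{kl}_\delta}{D_T(\varepsilon)}\ \le\ W_T(\varepsilon,\delta)\ \le\ \frac1{D_T(\varepsilon')}\Big(\log\frac1\delta+\frac{2\varepsilon}{\varepsilon-\varepsilon'+D_T(\varepsilon')}\Big).$$
*In particular $W_T(\varepsilon,\delta)\le(\log(1/\delta)+4)/D_T(\varepsilon/2)$, and*
$$\lim_{\delta\to0}\frac{W_T(\varepsilon,\delta)}{\log(1/\delta)}=\frac1{D_T(\varepsilon)}.$$
*Moreover, there is a conservative estimator with $\mathrm{RE}^2\le2\varepsilon^2$ and workload at most $6/D_T(\varepsilon)$. All upper bounds are obtained with Algorithm 1.*

*Proof.* See Appendix B. ∎

Algorithm 1 calls the simulator only at the root and at states it has reached. The theorem shows that the freedom to call it elsewhere is of no help. As in BCM, multiplying by an estimator of $\alpha_A$, whose cost does not depend on $B$, gives an estimator of $\gamma$.

### 3.2 Estimation of $\gamma$

Theorem 1 still uses a sampler for the cycle origin. We now dispense with it, and with the set $A$. A run consists of $m$ plain transitions from $x_0$, followed by Algorithm 1 with $\beta=\exp(-m^{-3/2})$ and $f=(1-\beta)1_B$.

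**Theorem 2.** *Assume (G), and fix $\varepsilon\in(0,1]$ and $\zeta\in(0,1)$. There is $\gamma_0>0$ such that for every set $B$ with $0<\gamma\le\gamma_0$ and every $\delta\in(0,\frac12)$,*
$$\frac{\mathrm{kl}_\delta\,\log^2\gamma}{9\varepsilon^2}\ \le\ \frac{\mathrm{kl}_\delta}{D_\gamma(\varepsilon)}\ \le\ W_\gamma(\varepsilon,\delta)\ \le\ \frac{(1+\zeta)\big(\log(1/\delta)+4/\zeta\big)}{D_\gamma((1-\zeta)\varepsilon)}.$$
*Moreover, there is an estimator of $\gamma$ with $\mathrm{RE}\le2\varepsilon$ and workload at most $8/D_\gamma(\varepsilon/2)$. Both upper bounds are obtained with the runs just described.*

*Proof.* See Appendix B. ∎

## 4 Choice of Parameters

### 4.1 Optimal Parameters

For $d>0$ consider the equation
$$V(x)=\max_{b\ge0}\Big\{e^{-d}\exp\big(P\log(b+f+\beta V)(x)\big)-b\Big\}. \tag{4.1}$$
We take $V$ to be its smallest nonnegative solution and $a(x)$ the smallest maximizer. The set $\{v_P=\infty\}$ cannot be reached from its complement. We solve (4.1) only on that complement and put $V=a=0$ elsewhere.

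**Proposition 2.** *These parameters are well defined, and $V\le v_P$. There is a function $\ell>0$ with $P\ell\le1$ and $-P\log\ell\le d$ such that*
$$\sum_{n\ge1}\beta^{n-1}(\ell\cdot P)^nf\le V\quad\text{on }\{v_P<\infty\}. \tag{4.2}$$
*Under $P$, a run from any $x$ with $V(x)>0$ satisfies $\mathbb EN<\infty$ and*
$$\mathbb E\,\hat Z^{-1}\le\frac1{V(x)},\qquad \mathbb E\log\hat Z=\log V(x)+d\,\mathbb EN. \tag{4.3}$$

*Proof.* See Appendix B. ∎

These two statements explain Theorem 1. By (4.2), $V(o)$ is at least the value of a kernel within distance $d$ of $P$, so it is close to $T$ when $d<D_T(\varepsilon)$. By (4.3), each call adds $d$ to the expected log-weight, which is the largest rate that Lemma 2 allows.

### 4.2 Logarithmic Efficiency

Consider a cycle problem with $X_0=o$, and write $v:=v_P$. Define a law $\mathbb P^*$ on finite paths $(X_0,\dots,X_\tau)$ by
$$\mathbb E^*\Psi(X_0,\dots,X_\tau):=\frac1T\,\mathbb E\sum_{n\ge1}f(X_n)\Psi(X_0,\dots,X_n).$$
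For recurrency cycles, this is the path from the cycle origin to a typical visit to $B$. Put
$$r(x,y):=\frac{f(y)+v(y)}{v(x)},\qquad r_n:=r(X_{n-1},X_n),\qquad J:=\max_{1\le n\le\tau}r_n,$$
with $r:=1$ when $v(x)\in\{0,\infty\}$. Then $Pr=1$, and $J$ is the largest factor by which one transition raises the expected reward.

In the steady-state problem we apply these definitions to the chain $(n,X_n)$, with root $(0,x_0)$ and reward $1_B$ at time $m$ only. Then $\mathbb P^*=\mathbb P_{x_0}(\,\cdot\mid X_m\in B)$, $\tau=m$, and
$$J=\max_{0\le j<m}\frac{P^j(X_{m-j},B)}{P^{j+1}(X_{m-j-1},B)}. \tag{4.4}$$

By logarithmic efficiency we mean that every fixed accuracy is reached with subpolynomial workload. A small bias is allowed.

**Theorem 3.** *(a) For any sequence of cycle problems with $T\to0$, the following are equivalent:*

*(i) $W_T(\varepsilon,\delta)\le T^{-o(1)}$ for all fixed $\varepsilon,\delta$;*

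*(ii) for every fixed $\varepsilon$, some conservative estimator has $\mathrm{RE}\le\varepsilon$ and workload at most $T^{-o(1)}$;*

*(iii) $\log(\tau\vee J)/\log(1/T)\to0$ in $\mathbb P^*$-probability.*

*(b) Assume (G) and take any sequence of sets with $0<\gamma\to0$. Then $W_\gamma(\varepsilon,\delta)\le\gamma^{-o(1)}$ for all fixed $\varepsilon,\delta$ if and only if $\log J/\log(1/\gamma)\to0$ in $\mathbb P^*$-probability. If this ratio tends to $\kappa>0$ in $\mathbb P^*$-probability, then $1/D_\gamma(\varepsilon)$ and $W_\gamma(\varepsilon,\delta)$ both equal $\gamma^{-\kappa+o(1)}$ for all fixed $\varepsilon,\delta$.*

*Proof.* See Appendix C. ∎

### 4.3 Approximate Importance Functions

Suppose that we only know a function $H$ with $v/K\le H\le Kv$. We then use classical splitting with Russian roulette.

**Algorithm 2.** Start with $n$ particles at $o$, and put $w(x):=H(o)/(nH(x))$. In each of $k\le\infty$ generations, every particle makes one transition. A particle that moves from $x$ to $y$ scores $w(x)f(y)$. It is then replaced by $\lfloor H(y)/H(x)+\xi\rfloor$ particles at $y$, with $\xi$ an independent uniform variable on $[0,1)$. Return the total score $\hat T$.

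**Proposition 3.** *The estimator $\hat T$ is conservative and has workload at most $nK^2\,\mathbb E^*(\tau\wedge k)$. For finite $k$ and $M\ge1$,*
$$\mathbb E|\hat T/T-1|\le2\,\mathbb P^*(\tau>k\text{ or }J>M)+K\sqrt{k(1+M)/n}. \tag{4.5}$$
*For $k=\infty$ it is unbiased under $P$, and its workload $W$ satisfies*
$$W\cdot\mathrm{RE}^2(\hat T)\le K^4\,\mathbb E^*\tau\cdot\mathbb E^*\sum_{j=1}^\tau(1+r_j). \tag{4.6}$$

*Proof.* See Appendix C. ∎

Under (iii) there are integers $M=T^{-o(1)}$ tending to infinity with $\mathbb P^*(\tau\vee J>M)\to0$. If $K=T^{-o(1)}$, the choice $k=M$, $n=\lceil K^2M^3\rceil$ makes (4.5) vanish at subpolynomial workload. So whenever any conservative method is logarithmically efficient, ordinary splitting with such an $H$ is too, in mean absolute error.

## 5 Examples

### 5.1 The Simplified Setting of BCM

Impose Assumptions I and II of BCM, with $L$ thresholds of success probability $p$ each, and count one stage as one call. This is a cycle problem on the entrance states. The first call draws the origin, and the last returns as reward the time $R_+$ spent in $B$.

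The function $v$ depends only on the threshold reached, so we may take $K=1$. Also $\tau=L+2$ and $\mathbb E^*\sum_jr_j=2+L/p+\mathrm{RE}^2(R_+)$, where $\mathrm{RE}^2(R_+):=\mathrm{Var}(R_+)/(\mathbb ER_+)^2$. For fixed $p$ and bounded $\mathrm{RE}(R_+)$, (4.6) gives $W\cdot\mathrm{RE}^2=O(L^2)$. This is the estimate on which Theorem 3 of BCM rests.

Conversely, lowering each success probability to $pe^{-\varepsilon/L}$ shows that $D_T(\varepsilon)=O(\varepsilon^2/L^2)$. By Theorem 1, no black-box method improves on the order $L^2/\varepsilon^2$.

### 5.2 Ornstein–Uhlenbeck Process

Consider the Euler recursion $X_{n+1}=FX_n+\sqrt h\,G_{n+1}$ with $x_0=0$. The $G_n$ are independent standard normal vectors, $h>0$ is fixed, and $F$ has spectral radius below one. The function $1+\sum_{j\ge0}|F^jx|^2$ is a geometric drift function, so (G) holds. Let $B=\{x_1\ge u\}$, and put
$$c_j:=h\,|(F^\top)^je_1|^2,\qquad \sigma^2:=\sum_{j\ge0}c_j,\qquad \kappa:=\max_jc_j/\sigma^2 .$$

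**Proposition 4.** *For fixed $\varepsilon,\delta$, we have $W_\gamma(\varepsilon,\delta)=\gamma^{-\kappa+o(1)}$ as $u\to\infty$. Any fixed relative error is attained with workload $\gamma^{-\kappa+o(1)}$.*

*Proof.* The first coordinate of $X_m$ is $S=\sum_{i<m}Y_i$, where the $Y_i:=\sqrt h\,e_1^\top F^iG_{m-i}$ are independent $N(0,c_i)$ variables. Put $s_j^2:=\sum_{i<j}c_i$.

Under $\mathbb P^*$ we have $S=u+O_{\mathbb P}(1)$. Given $S$, the differences $\sum_{i<j}Y_i-Ss_j^2/s_m^2$ are values of a Brownian bridge of duration $s_m^2\le\sigma^2$. Hence
$$u-\sum_{j\le i<m}Y_i=us_j^2/s_m^2+O_{\mathbb P}(1)$$
uniformly in $j$. For $j\ge1$, $P^j(X_{m-j},B)$ is the probability that an $N(0,s_j^2)$ variable exceeds this quantity, and $s_j^2\ge h$. Therefore
$$-\log P^j(X_{m-j},B)=\frac{u^2s_j^2}{2s_m^4}+O_{\mathbb P}(u)$$
uniformly in $0\le j\le m$, the case $j=0$ being trivial.

By (4.4), $\log J=u^2\max_{j<m}c_j/(2s_m^4)+O_{\mathbb P}(u)$. Since $s_m\to\sigma$ and $\log(1/\gamma)\sim u^2/(2\sigma^2)$, Theorems 3(b) and 2 give the claims. ∎

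For the one-dimensional example of BCM, $\kappa=2h-h^2$. For their two-dimensional example with rotation speed $\omega$, $\kappa=2h-h^2(1+\omega^2)$.

We compare this with the best asymptotic variance per call of weighted ensemble. By Webber, Aristoff and Simpson (2020, Theorem 3.1), it equals $\mu(s)^2$, where
$$s^2(x)=\mathrm{Var}_x\Big(\sum_{j\ge0}\big(P^j(X_1,B)-\gamma\big)\Big).$$
Take dimension one and $0<F<1$, and rescale so that $\sigma=1$. The noise variance is then $\kappa=1-F^2$. All terms of the sum are increasing in $X_1$, so they are positively correlated and $s^2(x)\ge P(x,B)(1-P(x,B))$. Integrating over $|x-Fu/(1+\kappa)|\le1$ gives $\mu(s)\ge\gamma^{1/(1+\kappa)+o(1)}$. The optimal variance thus predicts the workload
$$\mu(s)^2/\gamma^2\ \ge\ \gamma^{-2\kappa/(1+\kappa)+o(1)},$$
and $2\kappa/(1+\kappa)>\kappa$. That variance can overstate the cost of a fixed accuracy was observed for importance sampling by Chatterjee and Diaconis (2018) and Bai et al. (2021).

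*Conclusions.* At a fixed time step, no black-box method is logarithmically efficient for these recursions. At $h=0.01$ the exponent is only about $0.02$, which is consistent with the good numerical results of BCM. Rotation does not increase the optimal exponent, although it degrades RMS in their experiments.

## 6 Summary

The cost of black-box rare event simulation is determined by the sensitivity $D_\theta$ of the target to uniformly small changes of the kernel. A single particle that is repeatedly split and merged attains this cost. Logarithmic efficiency is possible exactly when typical paths into $B$ have subpolynomial length and contain no transition that raises the expected reward by a polynomial factor.

Our lower bounds do not cover methods that alter the transition law, such as importance sampling. We have also not addressed how to approximate the solution of (4.1) for a given model.

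## Appendix A: Technical Results

*Proof of Lemma 1.* Let kernels act on signed measures, with the operator norm induced by $\|\cdot\|_U$. By Cauchy–Schwarz, $\|P\|\le\sqrt C$, and $Q=\ell\cdot P$ satisfies $\|Q-P\|\le\sqrt{c_0C}$. Choose $k_0$ with $C\rho_0^{k_0}\le\frac14$, and then $c_0$ so small that $\|Q^{k_0}-P^{k_0}\|\le\frac14$.

By (G), $Q^{k_0}$ then halves the $U$-distance between probability measures. It has a unique fixed point $\mu_Q$ of finite $U$-norm, which is therefore invariant for $Q$. Moreover,
$$\|\delta_x-\mu_Q\|_U\le2\|\delta_x-\delta_xQ^{k_0}\|_U\le C'U(x),$$
with $C'$ independent of $Q$. This gives (2.1) with $\rho=2^{-1/k_0}$. ∎

*Proof of Lemma 2.* By the chain rule, the divergence between the laws of the first $k$ calls and answers is at most $\Delta(Q)$ times the expected number of these calls under $P$. Let $k\to\infty$ and apply the data processing inequality. For an algorithm as in Definition 1, the divergence between the laws of the decision is at least $\mathrm{kl}_\delta$. ∎

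**Lemma 3.** *Let independent, identically distributed runs return $\xi\ge0$ after $N$ calls, and let $\varepsilon\in(0,1]$.*

*(a) Suppose that $\mathbb E\xi\le e^\varepsilon$, $\mathbb E\xi^{-1}\le1$ and $\mathbb E\log\xi\ge\max\{s,d\,\mathbb EN\}$ for some $s,d>0$. Accept as soon as $\prod_i\xi_i>1/\delta$. This test accepts almost surely under $P$, with workload at most $(\log(1/\delta)+2\varepsilon/s)/d$. If $\mathbb E_Q\xi\le1$, it accepts with probability at most $\delta$ under $Q$.*

*(b) Suppose that $\mathbb E\xi\le1$ and $\mathbb E\xi^{-1}\le e^\varepsilon$. Then the geometric mean $Y$ of $n=\lceil4/\varepsilon\rceil$ runs satisfies $\mathbb E(Y-1)^2\le2\varepsilon^2$.*

*Proof.* (a) The last claim is the maximal inequality for nonnegative supermartingales. Since $(\log\xi)^2\le\xi+\xi^{-1}-2$, we have $\mathbb E(\log\xi)^2\le e^\varepsilon-1\le2\varepsilon$.

Lorden (1970, Theorem 1) shows that a random walk with increments $\eta$ of positive mean overshoots any nonnegative level by at most $\mathbb E(\eta_+^2)/\mathbb E\eta$ on average. By Wald's identity, the expected number of runs is thus at most $(\log(1/\delta)+2\varepsilon/s)/\mathbb E\log\xi$. By Wald's identity again, the workload is this number times $\mathbb EN$.

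(b) We have $\mathbb EY^n\le1$ and $\mathbb EY^{-n}\le e^{n\varepsilon}$. Hence $\mathbb P(Y>y)\le y^{-n}$ and $\mathbb P(-\log Y>\varepsilon+z)\le e^{-nz}$. Integrating these bounds, and using $1-Y\le-\log Y$, gives
$$\mathbb E(Y-1)^2\le\frac2{(n-1)(n-2)}+\varepsilon^2+\frac{2\varepsilon}n+\frac2{n^2}\le\Big(\frac13+1+\frac12+\frac18\Big)\varepsilon^2\le2\varepsilon^2.\qquad∎$$

## Appendix B: Derivation of the Optimal Workload

Throughout, $\psi(\ell):=\ell-1-\log\ell\ge0$. Since $\psi''(\ell)=\ell^{-2}$, for any $\Lambda\ge1$ we have
$$(\ell-1)^2\le2\Lambda^2\psi(\ell)\qquad(0<\ell\le\Lambda). \tag{B.1}$$

### Proof of Proposition 2

*Step 1: the solution.* Fix $x$ and a function $g\ge0$ with $Pg(x)<\infty$. Put
$$\Phi(b):=e^{-d}\exp\big(P\log(b+g)(x)\big)-b .$$
This function is continuous on $[0,\infty)$, by monotone convergence at $0$. For $b>0$,
$$\Phi'(b)=(\Phi(b)+b)\,P\big[(b+g)^{-1}\big](x)-1 .$$
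Differentiating again and using Jensen's inequality gives $\Phi''\le0$. Jensen's inequality also gives $\Phi(b)\le e^{-d}(b+Pg(x))-b$. So $\Phi$ attains its maximum $\mathcal Rg(x)$, which lies in $[0,Pg(x)]$. The smallest maximizer is $\inf\{b\in\mathbb Q_{>0}:\Phi'(b)\le0\}$, which is measurable in $x$.

On $\{v_P<\infty\}$ put $V_0:=0$ and $V_{k+1}:=\mathcal R(f+\beta V_k)$. These functions increase to a limit $V\le v_P$. The maximum defining $\mathcal R$ equals the supremum over $b>0$. Monotone convergence therefore shows that $V$ solves (4.1), and $V$ is the smallest solution because $\mathcal R$ is monotone.

*Step 2: the least favorable kernel.* Let $g=f+\beta V$. If $v_P(x)=\infty$, or if $g=0$ almost surely under $P(x,\cdot)$, then $V(x)=0$ and we put $\ell(x,\cdot):=1$.

Otherwise $\Phi(b)/b\to\infty$ as $b\downarrow0$, so $V(x)>0$. Write $a=a(x)$. Then
$$a+V(x)=e^{-d}\exp\big(P\log(a+g)(x)\big),$$
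and in particular $a+g>0$ almost surely. Define
$$\ell(x,y):=\frac{a+V(x)}{a+g(y)},$$
with $\ell:=1$ on the null set where the denominator vanishes. Then $P\log\ell(x)=-d$.

If $a>0$, the equation $\Phi'(a)=0$ says that $P\ell(x)=1$. If $a=0$, letting $b\downarrow0$ in $\Phi'(b)\le0$ gives $P\ell(x)\le1$. In both cases
$$(\ell\cdot P)g(x)=a+V(x)-aP\ell(x)=V(x).$$
Thus $(\ell\cdot P)(f+\beta V)=V$ on $\{v_P<\infty\}$, and iteration gives (4.2).

*Step 3: the run.* A call at $z$ with answer $y$ multiplies the weight by $1/\ell(z,y)$. Step 2 shows that $P|\log\ell|\le d+2$, and it gives
$$\mathbb EZ_k^{-1}\le1/V(x),\qquad \mathbb E\log Z_k=\log V(x)+d\,\mathbb E(N\wedge k).$$
Since $V\le v_P$, we have $Z_k\le M_k$ in the proof of Proposition 1. So $\mathbb EZ_k\le v_P(x)$, and Jensen's inequality yields
$$d\,\mathbb EN\le\log\big(v_P(x)/V(x)\big)<\infty. \tag{B.2}$$
Finally, $(\log Z_k)^2\le Z_k+Z_k^{-1}$, so $\log Z_k$ is bounded in $L^2$. Letting $k\to\infty$ proves (4.3). ∎

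### Proof of Theorem 1

Sending the chain from $o$ to $\partial$ with additional probability $1-e^{-\varepsilon}$ shows that $D_T(\varepsilon)\le\varepsilon$. Positivity follows from Lemma 4(a) below, because $\tau$ and $J$ are finite $\mathbb P^*$-almost surely. The lower bound on $W_T$ is Lemma 2.

Take $0<d<D_T(\varepsilon')$ and the parameters of Proposition 2 with $\beta=1$. Complete $\ell\cdot P$ to a Markov kernel $Q$ by sending the missing mass to $\partial$. Then $\Delta(Q)\le d<D_T(\varepsilon')$. By (4.2) and the definition of $D_T$,
$$V(o)\ge T_Q>e^{-\varepsilon'}T .$$

For a run from $o$ put $\xi:=\hat Z/(e^{-\varepsilon}T)$. By Propositions 1 and 2,
$$\mathbb E\xi\le e^\varepsilon,\qquad \mathbb E\xi^{-1}\le1,\qquad \mathbb E\log\xi\ge\varepsilon-\varepsilon'+d\,\mathbb EN .$$
By Proposition 1, the mean of $\xi$ is at most $1$ under every kernel of value at most $e^{-\varepsilon}T$. Since $N\ge1$, Lemma 3(a) applies with $s=\varepsilon-\varepsilon'+d$. Letting $d\uparrow D_T(\varepsilon')$ gives the upper bound. The two special cases are $\varepsilon'=\varepsilon/2$ and $\varepsilon'=\varepsilon$.

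For the estimator take $\varepsilon'=\varepsilon$ and $d=\frac56D_T(\varepsilon)$, and apply Lemma 3(b) to $\hat Z/T$. The geometric mean is conservative because it is at most the arithmetic mean. By (B.2), its workload is at most $\lceil4/\varepsilon\rceil\varepsilon/d\le6/D_T(\varepsilon)$. ∎

### Proof of Theorem 2

All limits are for $\gamma\to0$ and are uniform in $B$. The middle inequality is Lemma 2.

*Step 1: the universal lower bound.* Put $\varphi:=\sum_{j\ge0}(1-1/m)^jP^j1_B$. Then $\varphi>0$ everywhere, $\varphi\ge1$ on $B$, $\mu(\varphi)=m\gamma$ and $(1-1/m)P\varphi\le\varphi$. Let $\lambda:=3\varepsilon/\log(1/\gamma)$, which is at most $1$ for small $\gamma$, and define
$$q(x,y):=\frac{\varphi(y)}{P\varphi(x)},\qquad w:=\log\frac{1+q}2,\qquad z:=Pe^{-\lambda w},\qquad Q:=\frac{e^{-\lambda w}}z\cdot P .$$

We have $Pe^w=1$, so $z\ge1$ by Jensen's inequality. Since $w\ge-\log2$, we have $w^2\le e^w$ and hence $Pw^2\le1$. Taylor's formula now gives
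$$\Delta(Q)\le\sup_xP\big(e^{-\lambda w}-1+\lambda w\big)\le\lambda^2,\qquad P\Big(\frac{e^{-\lambda w}}z-1\Big)^2\le P\big(e^{-\lambda w}-1\big)^2\le4\lambda^2 .$$
By Lemma 1, $Q$ is admissible for small $\gamma$.

By Markov's inequality there is a state $x$ with $\varphi(x)\le3m\gamma$ and $U(x)\le3\mu(U)$. Along any path of $m$ steps from $x$ into $B$, the product of the ratios $q$ is at least $(1-1/m)^m/\varphi(x)\ge1/(12m\gamma)$. The density of $Q$ is at most $q^{-\lambda/2}$, because $(1+q)/2\ge\sqrt q$. Hence
$$Q^m(x,B)\le(12m\gamma)^{\lambda/2}P^m(x,B).$$
By (2.1), $\gamma_Q/\gamma\le e^{-3\varepsilon/2}+o(1)$. So $D_\gamma(\varepsilon)\le9\varepsilon^2/\log^2\gamma$ for small $\gamma$.

*Step 2: an admissible version of the least favorable kernel.* Put $\varepsilon':=(1-\zeta)\varepsilon$. We may assume $D_\gamma(\varepsilon')>0$, and we take $0<d<D_\gamma(\varepsilon')/(1+\zeta)$. By Step 1, $d=O(m^{-2})$. The estimates below are uniform in such $d$.

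Apply Proposition 2 with $b:=m^{-3/2}$, $\beta:=e^{-b}$ and $f:=(1-\beta)1_B$, so that $v_P\le1$. The resulting function $\ell$ satisfies
$$P\psi(\ell)+(1-P\ell)=-P\log\ell\le d .$$
Put $\Lambda:=6/\zeta$, $\ell':=\ell\wedge\Lambda$, $z':=P\ell'$ and $Q':=(\ell'/z')\cdot P$.

For $\ell\ge6$ we have $\psi(\ell)\ge\ell/2$. Hence $\ell-\ell'\le2\psi(\ell)$ and $\log(\ell/\ell')\le\zeta\psi(\ell)$. Together with (B.1) and $\psi(\ell')\le\psi(\ell)$, this gives
$$1-2d\le z'\le1,\qquad \Delta(Q')\le(1+\zeta)d,\qquad P(\ell'/z'-1)^2\le\frac{2\Lambda^2d}{(1-2d)^2}.$$
Thus $Q'$ is admissible for small $\gamma$. Since $\Delta(Q')<D_\gamma(\varepsilon')$, we conclude that $\gamma_{Q'}>e^{-\varepsilon'}\gamma$.

*Step 3: a lower bound on $V$.* Put $k(x):=m+\lceil\log U(x)/\log(1/\rho)\rceil$. By (2.1), $Q'^n(x,B)\ge\gamma_{Q'}-C_0\gamma^2$ for $n\ge k(x)$. Since $\ell\cdot P\ge(1-2d)Q'$, (4.2) gives
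$$V(x)\ge(\gamma_{Q'}-C_0\gamma^2)\,\big(\beta(1-2d)\big)^{k(x)}\,\frac{1-\beta}{1-\beta(1-2d)} .$$
Here $d/b\to0$ and $bm\to0$. Therefore, uniformly in $x$,
$$1/V(x)\le(1+o(1))\,e^{\varepsilon'}\gamma^{-1}U(x)^{2b/\log(1/\rho)} .$$
By (G), $\sup_kP^kU(x_0)<\infty$. As $b\to0$, Jensen's inequality yields
$$\mathbb E_{x_0}\big[1/V(X_m)\big]\le(1+o(1))\,e^{\varepsilon'}/\gamma. \tag{B.3}$$

*Step 4: the test.* Let $\hat Z$ be the output of a run as in Section 3.2, which makes $m+N$ calls. Put
$$\eta:=C_0U(x_0)\gamma^2,\qquad t:=e^{-\varepsilon}\gamma+\eta,\qquad \xi:=\hat Z/t .$$
For every admissible $Q$, Proposition 1 and (2.1) give
$$\mathbb E_Q\hat Z\le\sum_{n\ge1}(1-\beta)\beta^{n-1}Q^{m+n}(x_0,B)\le\gamma_Q+\eta .$$
So $\mathbb E_Q\xi\le1$ when $\gamma_Q\le e^{-\varepsilon}\gamma$, and $\mathbb E\xi\le e^\varepsilon$ under $P$.

By (B.3), $\mathbb E[t/V(X_m)]\le e^{-\zeta\varepsilon/2}$ for small $\gamma$. Now (4.3), Jensen's inequality and $dm\to0$ give
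$$\mathbb E\xi^{-1}\le1,\qquad \mathbb E\log\xi\ge\zeta\varepsilon/2+d\,\mathbb EN\ge d\,(m+\mathbb EN).$$
Apply Lemma 3(a) with $s=\zeta\varepsilon/2$, and let $d\uparrow D_\gamma(\varepsilon')/(1+\zeta)$.

*Step 5: the estimator.* Take $\zeta=\frac12$ and $d=\frac58D_\gamma(\varepsilon/2)$. By (4.3) and (B.3), Lemma 3(b) applies to $\hat Z/(\gamma+\eta)$ for small $\gamma$. The geometric mean of the outputs thus has $\mathrm{RE}\le\sqrt2\,\varepsilon+o(1)$. Each run has workload at most $\mathbb E\log\xi/d\le\varepsilon/d$, so the total is at most $5/d=8/D_\gamma(\varepsilon/2)$. ∎

## Appendix C: Logarithmic Efficiency

For $\Psi\ge0$ depending on $X_0,\dots,X_n$, the Markov property gives
$$\mathbb E^*[\Psi;\tau\ge n]=\frac1T\,\mathbb E\big[\Psi\,v(X_{n-1})\,r_n\big],\qquad \mathbb P^*(\tau\ge n)=\frac{\mathbb Ev(X_{n-1})}T. \tag{C.1}$$

**Lemma 4.** *Consider a cycle problem, let $k,M\ge1$, and put $\pi:=\mathbb P^*(\tau>k\text{ or }J>M)$.*

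*(a) Every admissible $Q$ satisfies $T_Q/T\ge1-\pi-k\sqrt{2M\Delta(Q)}$.*

*(b) Some admissible $Q$ satisfies $\Delta(Q)\le2/k+2/M$ and $T_Q/T\le1-(1-e^{-2})\pi$.*

*Proof.* (a) Assume $\Delta(Q)<\infty$. Let $\ell$ be the density of the absolutely continuous part of $Q$ with respect to $P$, and put $\ell_n:=\ell(X_{n-1},X_n)$. Then $P\psi(\ell)\le\Delta(Q)$, so $P(1-\ell)_+^2\le2\Delta(Q)$ by (B.1). Also $P(r^21_{\{r\le M\}})\le M$. By (C.1) and Cauchy–Schwarz,
$$\mathbb E^*\big[(1-\ell_n)_+;\ r_n\le M,\ \tau\ge n\big]\le\sqrt{2M\Delta(Q)} .$$
Now $T_Q/T\ge\mathbb E^*\prod_{n\le\tau}\ell_n$. Restrict this expectation to $\{\tau\le k,\,J\le M\}$ and use $\prod\ell_n\ge1-\sum(1-\ell_n)_+$.

(b) Take $\ell:=\exp(-2/k-2\cdot1_{\{r>M\}})$ and send the missing mass of $\ell\cdot P$ to $\partial$. Markov's inequality gives $P1_{\{r>M\}}\le1/M$, which bounds $\Delta(Q)$. Finally $T_Q/T=\mathbb E^*\prod_{n\le\tau}\ell_n$. The product is at most $1$, and it is at most $e^{-2}$ when $\tau>k$ or $J>M$. ∎

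### Proof of Theorem 3

(a) By Theorem 1, statement (i) is equivalent to
$$1/D_T(\varepsilon)\le T^{-o(1)}\quad\text{for every fixed }\varepsilon, \tag{C.2}$$
and (C.2) implies (ii).

Suppose that a conservative estimator has $\mathrm{RE}\le\varepsilon/4$ and workload $W$. If $T_Q\le e^{-\varepsilon}T$, then Lemma 2 and Pinsker's inequality give
$$1-\varepsilon/2\ge\mathbb E_Q\min\{\hat T/T,1\}\ge1-\varepsilon/4-\sqrt{W\Delta(Q)/2}.$$
So $D_T(\varepsilon)\ge\varepsilon^2/(8W)$, and (ii) implies (C.2).

Now apply Lemma 4 with $k=M=T^{-c}$. Under (iii), $\pi\to0$ for every $c>0$, so eventually $D_T(\varepsilon)\ge\varepsilon^2T^{3c}/32$. This is (C.2). If (iii) fails, there are $c,p>0$ with $\pi\ge p$ along a subsequence. There $D_T(p/2)\le4T^c$, so (C.2) fails.

(b) Fix $c>0$, and put $M:=\gamma^{-c}$ and $\pi:=\mathbb P^*(J>M)$. For admissible $Q$ we have $Q^m(x_0,B)=\gamma_Q+O(\gamma^2)$. Lemma 4(a), applied to the chain $(n,X_n)$, therefore gives
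$$\gamma_Q/\gamma\ge1-\pi-m\sqrt{2M\Delta(Q)}-o(1). \tag{C.3}$$

For the converse we need a kernel that does not depend on time. Let
$$S:=\{(x,y):P^j(y,B)>MP^{j+1}(x,B)\text{ for some }0\le j<m\}.$$
Then $P1_S\le m/M$ by Markov's inequality. Put $\ell:=\exp(-2\cdot1_S)$ and $Q:=(\ell/P\ell)\cdot P$, and note that $1-m/M\le P\ell\le1$. We have $\Delta(Q)\le2m/M$, and $Q$ is eventually admissible by Lemma 1. A path with $J>M$ makes a transition in $S$, and $(1-m/M)^{-m}\to1$. Hence
$$\gamma_Q/\gamma\le1-(1-e^{-2})\pi+o(1). \tag{C.4}$$

Since $m=O(\log(1/\gamma))$, we obtain three implications.

- If $\pi\to0$, then (C.3) gives $1/D_\gamma(\varepsilon)\le\gamma^{-c-o(1)}$ for every $\varepsilon$.
- If $\pi\ge p>0$ along a subsequence, then (C.4) gives $1/D_\gamma(p/2)\ge\gamma^{-c+o(1)}$ along it.
- If $\pi\to1$, then (C.4) gives $1/D_\gamma(\varepsilon)\ge\gamma^{-c+o(1)}$ for every $\varepsilon\le1$.

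As $c>0$ is arbitrary, Theorem 2 gives both claims. ∎

### Proof of Proposition 3

A particle that moves from $x$ to $y$ with $H(y)>0$ leaves offspring of expected total weight $w(x)$. By induction, for every $\varphi\ge0$ and under every kernel,
$$\mathbb E\sum_{x\in\text{generation }j}w(x)\varphi(x)=\mathbb E\big[\varphi(X_j);\,H(X_0),\dots,H(X_j)>0\big]. \tag{C.5}$$
Hence $\hat T$ is conservative. Since $H$ and $v$ vanish together, it is unbiased under $P$ when $k=\infty$. Taking $\varphi=nH/H(o)$ and using (C.1) gives the workload bound.

Let $k$ and $M$ be finite. Discard every transition with $r>M$, together with all its descendants, and let $\hat T'\le\hat T$ be the remaining score. Then $\mathbb E\hat T'=(1-\pi)T$, with $\pi$ as in Lemma 4. Let $v_j\le v$ be the expected remaining reward from generation $j$ under this truncation.

Reveal the generations one at a time. Each increment of the Doob martingale of $\hat T'$ is a sum of conditionally independent centered terms, one for each particle. For a particle of generation $j$ that moves from $x$ to $y$ and has $\nu$ offspring, the term before centering is
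$$\Gamma=1_{\{r\le M\}}\big(w(x)f(y)+\nu\,w(y)v_{j+1}(y)\big),\qquad r=r(x,y),$$
where the second summand is zero if $H(y)=0$.

We have $\nu w(y)\le w(x)+w(y)$ and $wv\le K^2T/n$. Hence $\Gamma\le(1+r)K^2T/n$. Also $\mathbb E(\Gamma\mid x,y)\le w(x)v(x)\,r\,1_{\{r\le M\}}$. Multiply these two bounds and sum over all particles, using (C.5) and (C.1). This gives
$$\mathrm{Var}\,\hat T'\le\frac{K^2T^2}n\,\mathbb E^*\sum_{j\le\tau\wedge k}(1+r_j)1_{\{r_j\le M\}} .$$
Since $\mathbb E|\hat T-T|\le2\pi T+(\mathrm{Var}\,\hat T')^{1/2}$, this proves (4.5). Letting $k,M\to\infty$ and using monotone convergence proves (4.6). ∎
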